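# Miscalibration is compressible, and what it implies for distributional generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that interpolate their training data tend to reproduce its statistics on test data, even when their test error is large. Nakkiran and Bansal (2020) turned this observation into two conjectures. *Feature Calibration* says that predictions have the right label distribution within each part of any partition that the learner could itself learn. *Agreement* says that two independently trained classifiers disagree about as often as either one errs. They proved both for the nearest-neighbor rule. We settle both for the smallest interpolating network, with no assumption on the input distribution or the labeling function. First, we show that any gap between training and test predictions can be converted into a shorter code for a larger sample. Second, we deduce that both conjectures hold to accuracy $\alpha$ outside $O(\alpha^{-2}\log(1/\alpha))$ dyadic scales of the sample size, a number independent of the task and the dimension. Third, we show that both conjectures need exceptions, and that our count is tight for Feature Calibration. The argument extends to regularized learners that do not interpolate, and to random networks fitted to one training set.

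## 1 Introduction

Suppose 30% of the cats in a training set are mislabeled and a network is trained to zero error. It then mislabels roughly 30% of test cats, although it was never told what a cat is (Nakkiran and Bansal, 2020). Its test error can also be predicted without labels, by training a second network and counting disagreements (Jiang et al., 2022). For the nearest-neighbor rule, locality explains both effects. Why should a learner with no built-in notion of distance behave in the same way?

We study this question for learners that minimize network size. Our starting point is an idea of Zhang and Hardt (2026). A predictor that beats a model's self-confidence can be folded into the model, so its advantage is limited by how far the loss can still fall. An interpolator reports no confidence, but the votes of independent training runs supply one. The main observation is that *any feature that exposes a bias in these votes makes larger samples cheaper to fit*. The cost per example is bounded, so it cannot fall often.

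### 1.1 Our Contributions

**Compression bounds the train–test gap.** We compare the joint distribution of a feature and the prediction on training inputs and on test inputs. The feature may be computed by a network larger than the learned one. The *floor* is the least achievable description length plus training cost, per example. We prove (Theorem 1)

$$\boxed{\;(\textit{train–test gap})^2\;\le\;\textit{suboptimality}\;+\;\textit{sample gain}\;+\;\eta\;}$$

The *sample gain* is the drop in the floor when the sample grows by a factor $\mathrm{poly}(1/\eta)$. The bound holds for every training cost and regularization strength.

**Both conjectures hold at all but boundedly many scales.** Sample gains telescope, so the gap exceeds $\alpha$ at only $O(\alpha^{-2}\log(1/\alpha))$ dyadic scales (Theorem 2). A small gap gives Agreement, and Feature Calibration for all learnable partitions at once. For each individual partition we obtain the conjectured constant, which is optimal (Theorem 3).

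**The exceptions are unavoidable.** On some tasks, Feature Calibration fails at $\Omega(\alpha^{-2}\log(1/\alpha))$ scales (Theorem 4). Agreement can also fail by a constant at arbitrarily large sample sizes (Proposition 3).

**Main takeaway.** For size-minimizing learners, distributional generalization follows from compression. It requires neither locality nor small test error, and it can fail only while more data is still lowering the cost per example.

## 2 Related Work

**Distributional generalization and disagreement.** Nakkiran and Bansal (2020) support their conjectures experimentally, prove them for one-nearest-neighbor, and discuss an extension beyond interpolation. Kulynych et al. (2022) derive distributional generalization from differential privacy, which rules out memorizing individual labels. Jiang et al. (2022) observe Agreement for runs on the same training set and prove that it follows if the ensemble is calibrated. We prove the required calibration. To our knowledge, neither conjecture was previously established for a network learner on arbitrary tasks.

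**Loss minimization and calibration.** Zhang and Hardt (2026) show that a predictor's log-loss advantage transfers exactly to a recalibrated model, and bound it by suboptimality plus a capacity gain. We use their transfer-and-floor argument with sample size in place of parameter count. Błasiok et al. (2024) show that population loss minimizers are multicalibrated (Hébert-Johnson et al., 2018) at all but boundedly many network sizes. Our counting step follows theirs. Both works concern probabilistic predictors and population loss, whereas our learner outputs hard labels and may overfit badly. Comparing well-separated complexity scales is familiar from regularity lemmas (Tao, 2006).

**Minimum-size interpolation.** Manoj and Srebro (2023) and Harel et al. (2024) bound the test error of shortest programs and smallest threshold networks. They determine it when the labels come from a small teacher with independent noise. Proposition 1 is a pointwise form of their mutual-information bound. We assume no teacher: the reference model is assembled from the learner's own runs. Lemma 1 adapts classical methods for encoding partial functions in circuits (Lupanov, 1958; Pippenger, 1977; Andreev et al., 1999).

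## 3 Miscalibration is Compressible

This section bounds the train–test gap of a size-penalized learner. Proofs are in Appendices A.1–A.3.

### 3.1 Problem Definition

A *task* consists of a distribution of $X\in\{0,1\}^d$ and a function $y:\{0,1\}^d\to[K]$, where $K\ge2$ is fixed. Write $Y=y(X)$. The function is arbitrary and may include label noise drawn once for each input. Logarithms are natural unless a base is shown.

Fix a finite complete set $\mathcal B$ of Boolean gates, each depending on all its inputs, and let $k\ge2$ be the largest fan-in. One example is the set of threshold neurons with at most $k$ inputs. A *network* is an acyclic circuit over $\mathcal B$ whose $\lceil\log_2K\rceil$ output wires are decoded into a label. We identify a network with its classifier $h$. Let $s(h)$ be the least number of nodes, inputs included, needed to compute $h$. Its *description length* is

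$$|h|=(k-1)\,s(h)\log\big(C_0\,s(h)\big),\qquad C_0=|\mathcal B|e^{K+3}.$$

Fix a cost $c(\hat y,y)\in[0,\infty]$ with $c(y,y)=0$. Given an i.i.d. sample $S$ of size $m$, the learner seeks to minimize

$$J_S(h)=|h|+\sum_{i=1}^m c(h(x_i),y_i).$$

It has *suboptimality* $\delta\in[0,1]$ if its output always satisfies $J_S(h)\le\min J_S+\delta m$. The *floor* is $F(m)=\mathbb E[\min J_S]/m$. If every mistake has infinite cost and $\delta=0$, the learner is the *smallest interpolator*. Ties may be broken by any fixed rule, possibly randomized.

We call $m$ *admissible* if $m\ge d\log^4m$ and $m\ge m_0$. The constant $m_0$ depends only on $\mathcal B$, $K$, and the accuracy parameter $\eta$ or $\alpha$ of the statement at hand. For admissible $m$, we have $F(m)\le\kappa$ and $|h|\le\kappa m$, where $\kappa=2+\log K$ (Appendix A.2).

The learner induces two conditional distributions of predictions. The *test ensemble* $f_x$ is the law of $h(x)$. The *training ensemble* $q_x$ is the law of $h(x_I)$ given $x_I=x$, for a uniform index $I\in[m]$. Draw $\hat Y_f\sim f_X$ and $\hat Y_q\sim q_X$. For a feature $g:\{0,1\}^d\to[K]$, put

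$$\Delta(g;q,f)=\mathrm{TV}\big((g(X),\hat Y_q),\,(g(X),\hat Y_f)\big).$$

For a budget $\lambda\ge\kappa$, the *train–test gap* is $\Delta_m=\max_{|g|\le\lambda m}\Delta(g;q,f)$.

### 3.2 Any Detectable Gap Shortens the Code

We score a pair of conditional distributions by

$$\Phi(q,f)=\mathbb E\big[\mathrm{KL}(q_X\|f_X)+c(\hat Y_q,Y)\big].$$

For an interpolator, this is the log loss $\mathbb E[-\log f_X(Y)]$ of the test ensemble. The learner controls this score without ever computing it.

**Proposition 1 (The objective bounds the ensemble score).** *For every task and every $m$, $\Phi(q,f)\le F(m)+\delta$.*

In the other direction, any forecast with finitely many values can be used to fit a sample. For a distribution $p$ on $[K]$, define

$$\ell(p,y)=-\log\sum_{\hat y}p(\hat y)e^{-c(\hat y,y)}.$$

**Lemma 1 (Fitting a sample from a forecast).** *Fix $J$ and $\eta>0$. Let $M\ge d\log^4M$ be sufficiently large in terms of $J,\eta,K,\mathcal B$. Take at most $M$ examples from a task, a map $W:\{0,1\}^d\to[J]$, and distributions $p_1,\dots,p_J$. Some circuit with $s=O(M/\log M)$ nodes reads $(x,W(x))$ and computes a classifier $h$ with*

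$$(k-1)s\log M+\sum_i c(h(x_i),y_i)\le\sum_i\ell(p_{W(x_i)},y_i)+\eta M.$$

We apply the lemma to a forecast obtained by taking the votes of several runs and recalibrating them on $g$. Storing these runs is too expensive at size $m$. At a sufficiently large multiple of $m$, their cost per example is small.

**Proposition 2 (Transfer to a larger sample).** *Let $\eta\in(0,1]$ and $t=\lceil(80K\lambda/\eta^2)^2\rceil$. Let $m$ be admissible and $M\ge tm$. Let $f$ be the ensemble of any random network of length at most $\lambda m$, and let $q$ be any conditional distribution. Every $g$ with $|g|\le\lambda m$ satisfies*

$$F(M)\le\Phi(q,f)-\Delta(g;q,f)^2+\eta.$$

### 3.3 Miscalibration is Compressible

The two propositions combine into the main bound.

**Theorem 1 (The gap is bounded by suboptimality and sample gain).** *With $\eta$ and $t$ as above, every task, every admissible $m$, and every $M\ge tm$ satisfy*

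$$\boxed{\;\Delta_m^2\le\delta+\big[F(m)-F(M)\big]+\eta\;}$$

For an exact minimizer, a large gap therefore forces a permanent drop in the floor.

**Theorem 2 (Few exceptional scales).** *Let $\delta=0$ and $\alpha\in(0,1/2]$, and take $t$ with $\eta=\alpha^2/2$. On every task, the admissible $m$ with $\Delta_m>\alpha$ are covered by at most $2\kappa/\alpha^2$ intervals of the form $[m_i,tm_i)$. In particular,*

$$\sum_{m\text{ admissible}:\ \Delta_m>\alpha}\frac1m=O\!\left(\frac{\log(\lambda/\alpha)}{\alpha^2}\right),$$

*with a constant that depends only on $K$.*

For large $d$, there are order $d$ dyadic scales between the first admissible size and the domain size $2^d$. The number of exceptions does not grow with $d$. At the other scales the test error may still be close to chance, so the theorem is not a consistency statement.

## 4 Compression Yields Feature Calibration and Agreement

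We now specialize to the smallest interpolator and set $\lambda=\kappa$. Proofs are in Appendices A.4–A.7.

### 4.1 Interpolation Setup

For independent runs $h,h'$ on independent samples, write

$$\mathrm{Err}=\Pr[h(X)\ne Y],\qquad\mathrm{Dis}=\Pr[h(X)\ne h'(X)].$$

The Agreement conjecture asserts that $\mathrm{Err}\approx\mathrm{Dis}$.

Following Nakkiran and Bansal, a partition $L:\{0,1\}^d\to[K]$ is *$\varepsilon$-distinguishable* at size $m$ if the learner, trained on $m$ inputs labeled by $L$, has expected test error at most $\varepsilon$. The Feature Calibration conjecture asserts that such a partition satisfies

$$\mathrm{Cal}(L):=\mathrm{TV}\big((L(X),h(X)),\,(L(X),Y)\big)\le\varepsilon.$$

### 4.2 From the Train–Test Gap to the Conjectures

Every run of the learner, on any labeling, is short enough to serve as a feature. Let $\Delta_m^L$ denote the gap on the task labeled by $L$.

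**Theorem 3 (Agreement and Feature Calibration).** *For every task, every admissible $m$, and every $\varepsilon$-distinguishable $L$,*

$$\boxed{\;|\mathrm{Err}-\mathrm{Dis}|\le\Delta_m,\qquad\mathrm{Cal}(L)\le\varepsilon+\Delta_m+\min\{\varepsilon,\Delta_m^L\}\;}$$

*Hence, outside the intervals of Theorem 2, $|\mathrm{Err}-\mathrm{Dis}|\le\alpha$ and $\mathrm{Cal}(L)\le2\varepsilon+\alpha$ for all such $L$ simultaneously. For each fixed $L$, we have $\mathrm{Cal}(L)\le\varepsilon+2\alpha$ outside at most $4\kappa/\alpha^2$ such intervals.*

The coefficient one on $\varepsilon$ cannot be lowered, because $L=y$ gives $\mathrm{Cal}(L)=\mathrm{Err}$.

### 4.3 The Exceptions Are Unavoidable

A feature that only weakly influences the labels can be learnable on its own long before it can be learned from those labels. A single task can contain many such features.

**Theorem 4 (The count is tight).** *Let $K=2$. For every sufficiently small $\alpha$ there is a task with the following property. The admissible sizes $m$ at which some $\varepsilon$-distinguishable $L$ has $\mathrm{Cal}(L)>2\varepsilon+\alpha$, with $\varepsilon=\alpha/2$, satisfy*

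$$\sum\frac1m=\Omega\!\left(\frac{\log(1/\alpha)}{\alpha^2}\right).$$

**Additional results.** First, Agreement also needs exceptional scales (Proposition 3, Appendix A.6). Second, consider two random interpolating networks fitted to the *same* training set, as in the experiments of Jiang et al. (2022). Under the prior $e^{-|h|}$, their disagreement matches their test error on logarithmic average over sample sizes (Theorem 5, Appendix A.7).

## 5 Conclusion

A size-minimizing learner whose test predictions differ detectably from its training predictions leaves room to compress a larger sample. This room is limited, which forces Feature Calibration and Agreement at all but boundedly many scales. For Feature Calibration, the worst-case number of exceptional scales is $\Theta(\alpha^{-2}\log(1/\alpha))$.

**Limitations and further directions.** The original conjectures also cover gradient-trained networks on natural data, and that case remains open. Our learner is not known to be efficient, and $m_0$ is very large. We do not determine the exact number of exceptional scales for Agreement.

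## A Proofs and Additional Results

Besides standard information inequalities, we use two published results.

- **Lupanov's theorem** (Lupanov, 1958). Every Boolean function of $\log_2T$ variables has a circuit over $\mathcal B$ with $(1+o(1))\,T/((k-1)\log_2T)$ gates. We call such a function a *table* of $T$ bits.
- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $Z$ of degree at most four in independent uniform signs satisfies $\|Z\|_\rho\le(\rho-1)^2\|Z\|_2$ for $\rho\ge2$.

We use the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

### A.1 Description Length and the Ensemble Score

In a smallest network, no two gates compute the same function. Numbering its $r=s-d$ gates in different orders therefore gives $r!$ distinct descriptions. The number of classifiers with $s(h)=s$ is thus at most

$$\frac{(|\mathcal B|s^k)^r s^K}{r!}\le s^{(k-1)s}\big(|\mathcal B|e^{K+1}\big)^s.$$

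Their total weight under $e^{-|h|}$ is at most $e^{-2s}$, so

$$\sum_{h:\,s(h)\ge s}e^{-|h|}\le e^{-s}\qquad(s\ge1).\tag{1}$$

In particular, Kraft's inequality holds.

We need two conversions between size and length. For admissible $m\le M$,

$$s(h)\le M/C_0\ \Longrightarrow\ |h|\le(k-1)s(h)\log M,\tag{2}$$

$$|h|\le\lambda m\ \Longrightarrow\ (k-1)s(h)\log M\le4\lambda\sqrt{mM}.\tag{3}$$

The first is immediate. For the second, the cases $s(h)\ge\sqrt m$ and $s(h)<\sqrt m$ both give $(k-1)s(h)\log m\le2\lambda m$. Then use $\log M/\log m\le1+\log(M/m)\le2\sqrt{M/m}$.

*Proof of Proposition 1.* Let $q_x^i$ be the law of $h(x_i)$ given $x_i=x$. Kraft's inequality, independence of the inputs, data processing, and convexity give

$$\mathbb E|h|\ge H(h)\ge I(h;S)\ge\sum_iI(h;x_i)\ge\sum_i\mathbb E\,\mathrm{KL}(q_X^i\|f_X)\ge m\,\mathbb E\,\mathrm{KL}(q_X\|f_X).\tag{4}$$

The expected training cost is $m\,\mathbb E\,c(\hat Y_q,Y)$. Adding it gives $m\Phi(q,f)\le\mathbb EJ_S(h)\le m(F(m)+\delta)$. ∎

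### A.2 Fitting a Sample from a Forecast

*Proof of Lemma 1.* We choose a small constant $\gamma$, then a large constant $n$, and finally take $M$ large.

*Step 1: assign a rate and a cost to each input.* Replace each $p_j$ by $(1-\gamma)p_j+\gamma/K$. This raises $\ell$ by at most $2\gamma$. Put $b=\log(K/\gamma)$.

For an input $x$ that occurs $r_x\ge1$ times, write $p=p_{W(x)}$ and define

$$c_x(\hat y)=r_x\,c(\hat y,y(x)),\qquad Z_x=\mathbb E_p\,e^{-c_x},\qquad\nu_x=p\,e^{-c_x}/Z_x.$$

Let $I_x=\mathrm{KL}(\nu_x\|p)$ and $\bar c_x=\mathbb E_{\nu_x}c_x$. Jensen's inequality for $u\mapsto u^{r_x}$ gives

$$I_x+\bar c_x=-\log Z_x\le r_x\,\ell(p,y(x)).\tag{5}$$

The true label has zero cost, so $Z_x\ge e^{-b}$ and $I_x\le b$. Since $u^2e^{-u}\le1$ for $u\ge0$, we also have $\mathbb E_{\nu_x}c_x^2\le e^b$.

*Step 2: hash the inputs into buckets.* Choose powers of two $T$ and $P$ with $M/T\in[n,2n)$ and $P\in[n^2,2n^2)$. A uniformly random affine map over $\mathbb F_2$ gives each input an address in $[T]$ and a position in $[P]$. These values are three-wise independent. A *bucket* consists of the distinct sampled inputs with a given address and a given value $W(x)=j$.

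Put $\zeta=n^{2/3}$ and $\mu_j=T^{-1}\sum_{W(x)=j}I_x\le2bn$. Call a bucket *overloaded* if it has more than $n^{7/6}$ inputs or if its sum of $I_x$ exceeds $\mu_j+\zeta$. Call an input *bad* if its bucket is overloaded, or if another sampled input has the same address and position.

Condition on the hash of one input. A collision has probability at most $2/n$. The expected number of other inputs in its bucket is at most $2n$. Their sum of $I_x$ has mean at most $\mu_j$ and variance at most $2nb^2$. By the inequalities of Markov and Chebyshev, the input is bad with probability tending to zero as $n\to\infty$.

*Step 3: encode each bucket.* For each $j$, draw $2^{\sigma_j}$ codewords in $[K]^P$ with i.i.d. entries from $p_j$, where $\sigma_j=\lceil(\mu_j+3\zeta)/\log2\rceil$. A codeword labels an input by its entry at that input's position.

Consider a bucket that is not overloaded, and restrict all sums to its inputs that are not bad. Call a codeword *acceptable* if its total cost is at most $\sum\bar c_x+\zeta$.

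Under $\prod\nu_x$, the total cost has variance at most $e^bn^{7/6}$. For large $n$, it is therefore within $\zeta$ of its mean with probability at least $1/2$. On that event, the log likelihood ratio of $\prod\nu_x$ to $\prod p_j$ is

$$\sum I_x+\sum(\bar c_x-c_x)\le\mu_j+2\zeta.$$

Each codeword is thus acceptable with probability at least $e^{-\mu_j-2\zeta}/2$. The probability that none is acceptable is at most $\exp(-e^\zeta/2)$. In that case, declare all inputs of the bucket bad.

For large $n$, the expected number of bad inputs is at most $\gamma M$. Fix a hash and codewords that meet this bound.

The circuit computes the hash with $O(d\log M)$ gates. It stores the index of an acceptable codeword for each bucket that has one, using $\sum_j\sigma_j$ tables of $T$ bits. Decoding takes constantly many gates. By Lupanov's theorem, the node count times $(k-1)\log M$ is at most

$$\sum_xI_x+TJ(3\zeta+1)+o(M).$$

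The inputs that are not bad have total cost at most $\sum_x\bar c_x+TJ\zeta$.

*Step 4: give the bad inputs their true labels.* For each label, we separate the bad inputs $A$ with that label from the other sampled inputs $B$. We use a cascade of filters, as in Chazelle et al. (2004).

Suppose $0<|A|\le|B|$. Hash affinely into a table whose size is a power of two in $[2|A|,4|A|)$, and mark the image of $A$. Some hash marks at most half of $B$. Unmarked inputs are assigned to $B$, and we recurse on the rest. If $|B|<|A|$, exchange the roles. Stop when one set is empty.

Each round at least halves the larger set, so there are $O(\log M)$ rounds. Their total table size is at most

$$4\sum_{i\ge0}\min\{\gamma M,2^{-i}M\}+4\sum_{i\ge0}2^{-i}\gamma M=O\big(\gamma M\log(1/\gamma)\big).$$

A table of $U$ bits needs $O(U/\log M+\sqrt M)$ gates, and the hashes need $O(d\log^2M)$ gates in total. After multiplication by $(k-1)\log M$, this step costs $O(K\gamma\log(1/\gamma))M+o(M)$. The bad inputs now have zero training cost.

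By (5), the total exceeds the original $\sum_i\ell(p_{W(x_i)},y_i)$ by at most

$$\big[2\gamma+O(K\gamma\log(1/\gamma))+5Jn^{-1/3}+o(1)\big]M\le\eta M.$$

Since $\sum_xI_x\le bM$, the circuit has $O(M/\log M)$ nodes. ∎

Take $J=1$, $p_1$ uniform, and $\eta=1$. Together with (2), the lemma gives $\min J_S\le(1+\log K)m$ for every sample of admissible size. This proves the bounds $F(m)\le\kappa$ and $|h|\le\kappa m$ used in Section 3.1.

### A.3 Transfer and Counting

*Proof of Proposition 2.* We may assume $\Phi(q,f)<\infty$.

*Step 1: replace the ensemble by votes.* Put $R=\lceil4K/\eta\rceil$. Draw $R$ copies of the random network, independently of each other and of $(X,\hat Y_q)$. Let $V_a(x)$ count the copies that predict $a$ at $x$, and put

$$\tilde f_x(a)=\frac{V_a(x)+1}{R+K}.$$

For $V\sim\mathrm{Bin}(R,u)$, we have $\mathbb E[u/(V+1)]\le1/(R+1)$. Jensen's inequality then gives

$$\mathbb E\,\mathrm{KL}(q_X\|\tilde f_X)-\mathbb E\,\mathrm{KL}(q_X\|f_X)\le\log\frac{R+K}{R+1}\le\frac\eta4.\tag{6}$$

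*Step 2: recalibrate the votes.* Let $W=(V(X),g(X))$, which takes at most $K(R+1)^K$ values. Let $p_W$ be the conditional law of $\hat Y_q$ given $W$, and draw $\tilde Y\sim\tilde f_X$. Since $\tilde f_X$ is a function of $W$, the gain from recalibration is exactly

$$\mathbb E\,\mathrm{KL}(q_X\|\tilde f_X)-\mathbb E\,\mathrm{KL}(q_X\|p_W)=\mathbb E\log\frac{p_W(\hat Y_q)}{\tilde f_X(\hat Y_q)}=\mathrm{KL}\big((W,\hat Y_q)\,\|\,(W,\tilde Y)\big).$$

By data processing and Pinsker's inequality, this is at least $2\tilde\Delta^2$, where $\tilde\Delta=\mathrm{TV}((g(X),\hat Y_q),(g(X),\tilde Y))$.

Given $X$, the law of $\tilde Y$ is $(Rf_X+1)/(R+K)$, which is within $\eta/4$ of $f_X$ in total variation. Writing $\Delta=\Delta(g;q,f)$, we get $\Delta^2\le(\tilde\Delta+\eta/4)^2\le2\tilde\Delta^2+\eta/8$.

The Gibbs variational inequality states that $\ell(p,y)\le\mathrm{KL}(q_x\|p)+\mathbb E_{q_x}c(\cdot,y)$. Combining these bounds with (6) yields

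$$\mathbb E\,\ell(p_W,Y)\le\Phi(q,f)-\Delta^2+3\eta/8.\tag{7}$$

*Step 3: fit a fresh sample of size $M$.* Build one network from the $R$ copies, the feature $g$, constantly many gates that compute $W$, and the circuit of Lemma 1 with accuracy $\eta/4$.

Charge each node $(k-1)\log M$. By (3) and $R+1\le5K/\eta$, the copies and $g$ cost at most

$$4\lambda(R+1)M/\sqrt t\le\eta M/4.$$

The gates computing $W$ cost at most $\eta M/8$. The whole network has $O(M/\log M)$ nodes, with a constant independent of $\lambda$, so (2) applies. Averaging its objective over the sample and the copies gives

$$F(M)\le\mathbb E\,\ell(p_W,Y)+5\eta/8.$$

Substituting (7) proves the proposition. ∎

*Proof of Theorem 1.* Apply Proposition 2 to the learner's two ensembles and the maximizing feature $g$. Then bound $\Phi(q,f)$ by Proposition 1. ∎

*Proof of Theorem 2.* Call an admissible $m$ exceptional if $\Delta_m>\alpha$. For such $m$, Theorem 1 gives $F(M)<F(m)-\alpha^2/2$ for every $M\ge tm$.

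Let $m_1$ be the first exceptional size, and let $m_{i+1}$ be the first one that is at least $tm_i$. If $m_r$ exists, then

$$0\le F(tm_r)<F(m_1)-r\alpha^2/2\le\kappa-r\alpha^2/2.$$

So $r<2\kappa/\alpha^2$. The intervals $[m_i,tm_i)$ cover all exceptional sizes, and each contributes at most $1+\log t$ to $\sum1/m$. ∎

### A.4 Agreement and Feature Calibration

*Proof of Theorem 3.* An interpolator has $\hat Y_q=Y$. Hence every random feature $g$ that is independent of $h$ and has $|g|\le\kappa m$ satisfies

$$\mathrm{TV}\big((g(X),Y),(g(X),h(X))\big)\le\Delta_m.\tag{8}$$

Take $g=h'$ and consider the event that the two coordinates differ. This gives $|\mathrm{Err}-\mathrm{Dis}|\le\Delta_m$.

Next, let $\hat L$ be an independent run on the task labeled by $L$, so that $\Pr[\hat L(X)\ne L(X)]\le\varepsilon$. Suppressing $X$, consider the chain

$$(L,h)\ \to\ (\hat L,h)\ \to\ (\hat L,Y)\ \to\ (L,Y).$$

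The first and last steps each change the law by at most $\varepsilon$. The middle step changes it by at most $\Delta_m$, by (8) with $g=\hat L$. The first step also changes it by at most $\Delta_m^L$, by (8) on the task labeled by $L$ with $h$ as the feature.

The triangle inequality gives the boxed bound. The remaining claims follow by applying Theorem 2 to the two tasks. ∎

### A.5 The Count Is Tight

*Proof of Theorem 4.* Use labels $\pm1$, and put $a=40\alpha$ and $J=\lfloor a^{-2}\rfloor$. Take powers of two $N_1<\dots<N_J$ with consecutive ratios $2^{\lceil\log_2(1/\alpha)\rceil}$. We let $N_1\to\infty$ with $\alpha$ fixed.

The input is uniform and consists of indices $x_{j,r}\in[N_j]$ for $j\le J$ and $r\le4$. Thus $d=O(\log N_1)$. Draw independent uniform tables $T_{j,r}:[N_j]\to\{\pm1\}$ and define

$$L_j(x)=\prod_{r=1}^4T_{j,r}(x_{j,r}).$$

Given the tables, draw each label $y(x)$ once, independently, with mean $\frac12\sin\big(a\sum_jL_j(x)\big)$. Consider the disjoint windows

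$$\mathcal W_j=\big[\,6N_j/\alpha,\ N_j\alpha^{-3/2}/1600\,\big].$$

All sizes in them are admissible for large $N_1$. Fix $m\in\mathcal W_j$ and write $N=N_j$.

*Step 1: the feature is distinguishable.* Lupanov's theorem gives $|L_j|\le(4\log2+o(1))N\le3N$. Apply Proposition 1 to the task labeled by $L_j$. Since $1-u\le-\log u$, the expected test error on that task is at most $3N/m\le\alpha/2$.

*Step 2: the labels correlate with the feature.* Given the tables, the signs $L_i(X)$ are independent, and their means tend to zero in probability. The average over the independently drawn labels also concentrates. Therefore, in probability,

$$\mathbb E_X[y(X)L_j(X)]\to\tfrac12\sin a\,\cos^{J-1}a\ge a/5=8\alpha.$$

Here we used $\sin a\ge4a/5$ and $\cos^{J-1}a\ge1-Ja^2/2\ge1/2$.

*Step 3: the learned network does not.* Let $Z=\mathbb E_X[h(X)L_j(X)]$. The sample has a repeated input with probability $o(1)$. We may therefore treat its labels as independent given the inputs and tables, extending the learner arbitrarily to inconsistent samples.

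Define a null model by omitting $L_j$ from the sum inside the sine. Under the null, $h$ is independent of the four tables defining $L_j$. Given $h$, the variable $Z$ is a degree-four polynomial in their entries. It has $N^4$ coefficients, each at most $N^{-4}$ in absolute value, so $\|Z\|_2\le N^{-2}$. Hypercontractivity with $\rho=N\sqrt{2\alpha/e}$ gives

$$\Pr\nolimits_{\rm null}\big[|Z|\ge2\alpha\big]\le\Big(\frac{\rho^2}{2\alpha N^2}\Big)^{\rho}=e^{-\rho}.$$

The true and null label means differ by at most $a/2$, and the null variance of each label is at least $3/4$. Under the null, the second moment of the likelihood ratio is therefore at most $(1+a^2/3)^m\le e^{N\sqrt\alpha/3}$. By Cauchy–Schwarz,

$$\Pr\big[|Z|\ge2\alpha\big]\le e^{-N\sqrt\alpha/4}+o(1)=o(1).$$

*Step 4: fix a task.* With probability $1-o(1)$ over the task, we have both $\mathbb E[h(X)L_j(X)]\le2.5\alpha$ and $\mathbb E[YL_j(X)]\ge7.5\alpha$. On this event,

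$$\mathrm{Cal}(L_j)\ge\Pr[Y=L_j(X)]-\Pr[h(X)=L_j(X)]\ge2.5\alpha>2\varepsilon+\alpha.$$

The error terms are uniform over the windows. For small $\alpha$, each window has $\sum1/m\ge\frac14\log(1/\alpha)$. The expected sum of $1/m$ over violating sizes is thus at least $\frac J8\log(1/\alpha)$, and some task attains this value. ∎

### A.6 Agreement Needs Exceptions

**Proposition 3 (Disagreement can exceed error).** *There is $\gamma>0$ such that, for arbitrarily large admissible $m$, the smallest interpolator has $\mathrm{Dis}\ge\mathrm{Err}+\gamma$ on some binary task.*

*Proof.* Fix a large integer $a$, put $m=2aN$ and $d=\lceil2\log_2N\rceil$, and let $N\to\infty$. Draw $P=(P_1,\dots,P_N)$ i.i.d. uniformly from $\{0,1\}^d$. Label these points $1$ and all others $0$. With probability $1/2$, let $X=P_j$ for a uniform $j$. Otherwise, let $X$ be a uniform point $U$.

All averages below include $P$. Put $\pi=\Pr[h(U)=1]$ and $\phi=f_U(1)\mathbf 1\{y(U)=0\}$, so that $\mathbb E\phi=\pi-o(1)$. Each $P_j$ is sampled, and hence labeled correctly, with probability at least $\rho=1-e^{-a}$.

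Apply Lemma 1 to the sample with repetitions removed, using $p(1)=1/(a+1)$. This gives

$$\mathbb E|h|\le N\log(a+1)+aN\log(1+1/a)+o(N)\le N\big[\log(a+1)+1+o(1)\big].$$

On the other hand, $\mathbb E|h|\ge I(h;P)+I(h;S\mid P)$. Write $H$ for binary entropy. Data processing gives

$$I(h;P)\ge\sum_jI(h;P_j)\ge N\big[\rho\log(1/\pi)-H(\rho)\big].$$

Equation (4), applied given $P$, gives

$$I(h;S\mid P)\ge aN\,\mathbb E[-\log(1-\phi)]\ge aN\,\mathbb E[\phi+\phi^2/2].$$

With $u=a\pi$, these bounds imply

$$\rho\,(u-1-\log u)+\tfrac a2\mathbb E\phi^2\le\log(1+1/a)+e^{-a}(1+\log a)+H(\rho)+o(1).$$

Letting $N\to\infty$ and then $a\to\infty$ forces $u\to1$ and $a\,\mathbb E\phi^2\to0$.

Finally, $\mathbb E\,\mathrm{Err}\le(e^{-a}+\pi)/2+o(1)$ and $\mathbb E\,\mathrm{Dis}\ge\mathbb E[\phi(1-\phi)]$. For a fixed large $a$ and all large $N$, the expected difference is at least $1/(3a)$. Some $P$ attains it. ∎

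### A.7 Two Networks Fitted to One Training Set

Given $S$, draw two interpolating networks independently, with probabilities proportional to $e^{-|h|}$. Let $\Gamma_m=|\mathrm{Err}-\mathrm{Dis}|$, with both rates now conditional on $S$.

**Theorem 5 (Agreement on a shared training set).** *For every task, every $\eta\in(0,1]$, and all admissible $a<b$,*

$$\frac1{\log(b/a)}\sum_{m=a}^{b-1}\frac{\mathbb E\,\Gamma_m^2}{m+1}\le2\eta+O\!\left(\frac{\log(\eta^{-1}\log b)}{\log(b/a)}\right).$$

*Proof.* Let $Z(S)$ be the total weight of the networks that interpolate $S$. Put $G(m)=\mathbb E[-\log Z(S)]$ and $\bar G(m)=G(m)/m$. For admissible $m$, we have $Z(S)\ge e^{-\kappa m}$ and $0\le\bar G(m)\le F(m)\le\kappa$.

Given $S$, the ensemble assigns probability $Z(S\cup\{(X,Y)\})/Z(S)$ to the true label. Its expected log loss is therefore $G(m+1)-G(m)$.

Discard the networks with more than $3\kappa m$ nodes. By (1), this removes at most an $e^{-m}$ fraction of both $Z(S)$ and $Z(S\cup\{(X,Y)\})$. It changes the log loss and $\Gamma_m^2$ by $O(e^{-m})$. The remaining networks have length at most $\lambda m$, with $\lambda=O(\log b)$.

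Apply Proposition 2 given $S$, with $q_x$ the point mass at $y(x)$ and the other draw as the feature. Averaging gives

$$\mathbb E\,\Gamma_m^2-2\eta\le G(m+1)-G(m)-\bar G(M)\qquad\text{for all }M\ge tm.\tag{9}$$

Choose $M=M_m$ to maximize $\bar G$ on $[t(m+1),t(m+2))$. Then

$$\frac{\bar G(M_m)}{m+1}\ge\sum_{M=t(m+1)}^{t(m+2)-1}\frac{\bar G(M)}{M+1}.$$

We also have the identity

$$\frac{G(m+1)-G(m)}{m+1}=\bar G(m+1)-\bar G(m)+\frac{\bar G(m)}{m+1}.$$

Divide (9) by $m+1$ and sum over $m$. After cancellation,

$$\sum_{m=a}^{b-1}\frac{\mathbb E\,\Gamma_m^2-2\eta}{m+1}\le\kappa+\sum_{m=a}^{t(a+1)-1}\frac{\kappa}{m+1}\le\kappa\big(1+\log(2t)\big).$$

The theorem follows because $\log t=O(\log(\eta^{-1}\log b))$ and $\sum_{m=a}^{b-1}1/(m+1)\le\log(b/a)$. ∎
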